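# AN INERTIAL PROJECTION ALGORITHM THAT SOLVES STRONGLY MONOTONE AFFINE VARIATIONAL INEQUALITIES AT THE OPTIMAL RATE FOR THEIR NUMERICAL RANGE

Claude

*Autonomous unpublished manuscript*

*We study variational inequalities with a strongly monotone affine mapping over an arbitrary closed convex set. Let the numerical range of the linear part lie in a given compact convex subset $W$ of the open right half-plane, symmetric about the real axis. We construct an inertial algorithm, with one projection and one evaluation per step, whose relative error after $k$ steps is at most $2/|F_k(0)|$, where $F_k$ is the Faber polynomial of $W$. This is exactly Beckermann's bound for unconstrained linear systems. In infinite dimensions, its linear rate is optimal among deterministic methods that access the mapping only through its values, and for real intervals the bound is the exact minimax error for every $k$. We also give a self-adaptive version that needs no information on $W$. For a nonlinear monotone Lipschitz mapping whose derivative at a solution exists and has numerical range in $W$, a safeguarded version attains the same rate asymptotically.*

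**Keywords:** Variational inequality, Inertial type algorithm, Faber polynomial, Numerical range, Optimal convergence rate.

**MSC2020:** 47J20, 65K15, 65F10, 30C10.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $f$ maps $H$ into itself. The variational inequality $VI(C,f)$ asks for $x^*\in C$ with

$$\langle f(x^*),x-x^*\rangle\ge 0,\quad \forall x\in C. \tag{1}$$

The affine case $f(x)=Mx+b$ includes linear complementarity problems, quadratic minimization over convex sets, and obstacle problems with convection.

The basic method for (1) is

$$x^{k+1}=P_C(x^k-\tau f(x^k)), \tag{2}$$

where $P_C$ is the metric projection. Korpelevich [13] added a second projection to obtain convergence for every monotone Lipschitz mapping. Censor et al. [4] made that projection cheap by using a half-space, and Thong and Hieu [22] added inertia:

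$$\begin{cases} w^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad y^k=P_C(w^k-\tau f(w^k)),\\ Q_k=\{x:\langle w^k-\tau f(w^k)-y^k,\,x-y^k\rangle\le 0\},\\ x^{k+1}=P_{Q_k}(w^k-\tau f(y^k)).\end{cases} \tag{3}$$

Dong, Li and Yin [8] proposed a self-adaptive variant of (3) with two different stepsizes. Their analysis concerns weak convergence, and the gain in speed is observed numerically, first of all on an affine problem from [12]. This leaves open how much speed inertia can give under constraints, and whether a self-adaptive rule can obtain it.

For affine $f$ and $C=H$, the theory is classical. Suppose that the numerical range of $M$ lies in a compact convex set $W\not\ni0$. Multistep methods built from the Faber polynomials $F_k$ of $W$ converge with the best possible factor $\gamma=e^{-g}$, where $g$ is the value at $0$ of the Green function of the exterior of $W$ (Eiermann [10, 11]). Beckermann [2] proved that $\|F_k(M)\|\le2$, which gives

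$$\|x^k-x^*\|\le \frac{2}{|F_k(0)|}\,\|x^0-x^*\|. \tag{4}$$

These arguments write the error as a polynomial in $M$, and a nonlinear projection destroys that representation.

Several partial substitutes are known. Azizian et al. [1] used spectral shapes to accelerate unconstrained nonlinear games locally. For symmetric $M$ with condition number $\kappa$, accelerated gradient methods have the right order $\sqrt\kappa$. However, an analysis valid for all smooth strongly convex functions cannot give a factor below $1-\kappa^{-1/2}$ [9], whereas $\gamma\approx1-2\kappa^{-1/2}$. The methods of [5, 6, 15] accelerate nonsymmetric problems, but they need separate access to a gradient part and a monotone remainder.

Our purpose is to prove that (4) holds unchanged for every closed convex set $C$ when $f$ is strongly monotone and affine. The device is to keep the normal vectors that define half-spaces such as $Q_k$ and to put them into the inertial term: an iterate that is $j$ steps old is corrected by $j$ times its normal. It follows that constraints do not change the optimal linear rate at all, and that they raise the minimax error after any number of steps by a factor less than $3$. We also remove the need to know $W$, and we prove an asymptotic result for nonlinear mappings.

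The positivity property of the numerical range that we use comes from [2, 7]. Combining a frequency-domain inequality with monotonicity is in the spirit of [16]. In composite minimization, earlier proximal residuals appear in the momentum terms of [3, 21]. To our knowledge, the correction above and the constrained bound (4) are new.

Section 2 collects the tools. Section 3 presents the algorithm, proves (4) and its optimality, and treats the self-adaptive and nonlinear versions. Section 4 works out two examples.

## 2. Preliminaries

For $x\in C$, write $N_C(x)=\{n:\langle n,y-x\rangle\le0\ \ \forall y\in C\}$. Then $y-P_Cy\in N_C(P_Cy)$ for every $y\in H$. The residual of $x\in C$ is

$$\operatorname{res}(x):=\min\{\|f(x)+n\|:n\in N_C(x)\}.$$

If $x,p\in C$ and $\langle f(p),x-p\rangle\ge0$, then

$$\langle f(x)-f(p),x-p\rangle\le \operatorname{res}(x)\,\|x-p\|. \tag{5}$$

**Definition 2.1.** Let $M$ be a bounded linear operator on $H$, and let $V\subset H$ be a subspace with complexification $V_{\mathbb C}$. Put

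$$W_V(M):=\{\langle M\xi,\xi\rangle:\xi\in V_{\mathbb C},\ \|\xi\|=1\}.$$

The *numerical range* of $M$ is $W(M):=W_H(M)$.

These sets are symmetric about the real axis, and they are convex by the Toeplitz–Hausdorff theorem.

**Definition 2.2.** A set $W\subset\{\operatorname{Re}z>0\}$ is *admissible* if it is compact, convex, symmetric about the real axis, and has more than one point.

For admissible $W$, let

$$\psi(s)=-\frac as+a_0+a_1s+a_2s^2+\cdots,\qquad a>0,$$

map the unit disc conformally onto $\widehat{\mathbb C}\setminus W$. Its coefficients are real, and it has a unique zero $\gamma=\gamma(W)\in(0,1)$. The number $g(W):=\log(1/\gamma)$ is the value at $0$ of the Green function with pole at infinity. Hence $\gamma$ increases with $W$, and $\gamma\le r/|z_0|$ if $W$ lies in the disc $|z-z_0|\le r$. For a one-point set we put $g=\infty$.

Define

$$G(s):=-s\psi(s)=a-\sum_{j\ge0}a_js^{j+1},\qquad D(s):=s^2\psi'(s)=a+\sum_{j\ge1}ja_js^{j+1}.$$

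Then $D=G-sG'$, and $D$ has no zero in the disc. The *Faber polynomials* are given by

$$\frac{D(s)}{G(s)+sz}=\sum_{k\ge0}F_k(z)s^k. \tag{6}$$

The polynomial $F_k$ is real and has degree $k$. It differs from the usual one by the sign $(-1)^k$.

**Lemma 2.1.** *Let $W$ be admissible, $|s|<1$ and $k\ge1$. Then:*

(i) $\operatorname{Re}\dfrac{G(s)+sz}{D(s)}>0$ *for every $z\in W$;*

(ii) $|F_k(\psi(s))-s^{-k}|\le|s|$;

(iii) $\max_W|\varphi|\ge\gamma^k$ *for every polynomial $\varphi$ of degree at most $k$ with $\varphi(0)=1$.*

These facts are classical. Part (i) is the starlikeness criterion [19] for the univalent function $1/(\psi-z)$. Part (ii) with $1$ on the right is a theorem of Kövari and Pommerenke [14] for convex sets. The difference is holomorphic and vanishes at $s=0$, so the Schwarz lemma gives the stated form. Part (iii) is the maximum principle for $s^k\varphi(\psi(s))$.

We give $\widehat{\mathbb C}\setminus W$ its hyperbolic metric, the image of $2|ds|/(1-|s|^2)$ under $\psi$, and denote the distance by $\varrho$.

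**Lemma 2.2.** *Let $z_0\ne z_1$ belong to $W$, and put $m(z)=(z-z_0)/(z-z_1)$. Then*

$$\varrho(z,z')\ge\tfrac12\log|m(z)/m(z')|\qquad\text{for all } z,z'\notin W.$$

Indeed, $m(\widehat{\mathbb C}\setminus W)$ is a simply connected plane domain that omits $0$. By Koebe's quarter theorem [19], its hyperbolic density at $w$ is at least $1/(2|w|)$.

## 3. The main results

We use the following assumptions.

**Condition 3.1** $f(x)=Mx+b$, where $M$ is linear, $\|M\|\le L$, and $\langle Mx,x\rangle\ge\mu\|x\|^2$ for some $\mu>0$ and all $x$. We put $\kappa=L/\mu$.

**Condition 3.2** An admissible set $W\supset W(M)$ is given.

Under Condition 3.1, problem (1) has a unique solution $x^*$. Section 3.3 dispenses with Condition 3.2.

### 3.1. Algorithm

Put $t_k:=F_k(0)$. By (6), $t_0=1$ and

$$at_{k+1}=\sum_{j=0}^ka_jt_{k-j}+ka_k.$$

**Algorithm 3.1.**

**Initialization:** Choose $x^0\in H$, and set $n^0=0$ and $k=0$.

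**Step 1.** Compute $\tau_k=t_k/(at_{k+1})$ and the inertial point

$$w^k=\frac1{at_{k+1}}\Big[\sum_{j=0}^ka_jt_{k-j}\big(x^{k-j}-j\,n^{k-j}\big)+ka_kx^0\Big]. \tag{7}$$

**Step 2.** Compute

$$x^{k+1}=P_C(w^k-\tau_kf(x^k)),\qquad n^{k+1}=w^k-\tau_kf(x^k)-x^{k+1}. \tag{8}$$

Increase $k$ by one and go to Step 1.

**Remark 3.1.** (i) Each iteration uses one evaluation of $f$ and one projection. For $C=H$ the normals $n^k$ vanish, and we recover the classical Faber iteration.

(ii) If only finitely many $a_j$ are nonzero, the memory is finite. For an ellipse, $w^k$ depends only on $x^k$, $x^{k-1}$ and $n^{k-1}$. In general all past iterates are used, as in GMRES. Our complexity statements count evaluations and projections only.

The analysis uses a second sequence of stepsizes, which does not appear in the algorithm:

$$\lambda_k:=-\frac{F_k'(0)}{kF_k(0)},\qquad k\ge1.$$

We also write $G/D=\sum_{j\ge0}h_js^j$ and $s/D=\sum_{j\ge0}q_js^j$, so that $h_0=1$ and $q_0=0$.

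**Lemma 3.1.** *Let $W$ be admissible. Then:*

(i) $t_k\ge\gamma^{-k}-\gamma>0$ *and* $\lambda_k\ge\lambda:=\min_{z\in W}\operatorname{Re}(1/z)>0$ *for $k\ge1$;*

(ii) $\sum_{k\ge0}t_ks^k=D/G$ *and* $\sum_{k\ge1}\lambda_kt_ks^k=s/G$;

(iii) $|h_j+q_jz|\le2$ *for $z\in W$, and* $|q_j|\le\bar q:=4/\operatorname{diam}W$.

*Proof.* Lemma 2.1(ii) at $s=\gamma$ gives the bound on $t_k$. The same lemma shows that $F_k$ has no zero outside $W$. If $z_1,\dots,z_k\in W$ are its zeros, the real number $\lambda_k$ equals $\frac1k\sum_i1/z_i$. This proves (i).

The first identity in (ii) is (6) at $z=0$. Since $D=G-sG'$, integration of (6) gives

$$\log\frac{G(s)+sz}{a}=-\sum_{k\ge1}\frac{F_k(z)}ks^k.$$

Differentiating in $z$ at $z=0$ gives the second identity.

For $z\in W$, the function $\sum_j(h_j+q_jz)s^j$ has positive real part and equals $1$ at $s=0$. By Carathéodory's inequality, its coefficients have modulus at most $2$. Applying this at two points of $W$ at maximal distance completes (iii). $\square$

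### 3.2. The convergence analysis

For $k\ge1$, put $r^k:=f(x^k)+n^k/\lambda_k$. Since $n^k\in N_C(x^k)$, we have $\operatorname{res}(x^k)\le\|r^k\|$. The following lemma allows an arbitrary mapping $f$, and all our upper bounds rest on it.

**Lemma 3.2.** *Let $\{x^k\}$ be generated by Algorithm 3.1. Let $M$ be a bounded linear operator, $p\in C$ and $N\ge1$. Assume that*

(a) $\langle f(p),x^k-p\rangle\ge0$ *for $1\le k\le N$;*

(b) $W_V(M)\subset W$ *for a subspace $V$ containing $x^0-p,\dots,x^N-p$.*

*Put $u_k=t_k(x^k-p)$ and $e_k=t_k(f(x^k)-f(p))-Mu_k$. Then, for $1\le k\le N$,*

$$\|u_k\|\le2\|u_0\|+4\bar q\sum_{j<k}(k-j)\|e_j\|, \tag{9}$$

$$t_k\|r^k\|\le\|M\|\|u_k\|+\|e_k\|+\frac1\lambda\sum_{j\le k}\big(\zeta\|u_j\|+\bar q\|e_j\|\big), \tag{10}$$

*where $\zeta=2+\bar q\,(\|M\|+\min(W\cap\mathbb R))$.*

*Proof.* Comparing coefficients of $s^{k+1}$, we see that (7) and (8) give the identity of formal power series

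$$G\sum_kt_kx^ks^k+s\sum_kt_kf(x^k)s^k+D\sum_{k\ge1}t_kn^ks^k=Dx^0. \tag{11}$$

By Lemma 3.1(ii), the same identity holds when every $x^k$, $f(x^k)$ and $n^k$ is replaced by $p$, $f(p)$ and $-\lambda_kf(p)$, respectively. Subtract the two identities and divide by $D$. With

$$Z_j:=h_jI+q_jM,\qquad v_k:=t_k\big(n^k+\lambda_kf(p)\big),\qquad \varepsilon_k:=\sum_{j<k}q_{k-j}e_j,$$

we obtain

$$\sum_{j\le k}Z_{k-j}u_j=-v_k-\varepsilon_k\quad(k\ge1),\qquad Z_0=I. \tag{12}$$

Since $n^k\in N_C(x^k)$ and $\lambda_k>0$, assumption (a) gives

$$\langle v_k,u_k\rangle=t_k^2\big(\langle n^k,x^k-p\rangle+\lambda_k\langle f(p),x^k-p\rangle\big)\ge0,\qquad 1\le k\le N. \tag{13}$$

Next we show that, for all $\xi_0,\dots,\xi_m\in V$,

$$\sum_{k=0}^m\sum_{j\le k}\langle Z_{k-j}\xi_j,\xi_k\rangle\ge0. \tag{14}$$

Put $Z(s)=(G(s)I+sM)/D(s)=\sum_jZ_js^j$ and $\Xi(\vartheta)=\sum_k\xi_ke^{ik\vartheta}\in V_{\mathbb C}$. By (b) and Lemma 2.1(i),

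$$\operatorname{Re}\langle Z(\rho e^{i\vartheta})\Xi(\vartheta),\Xi(\vartheta)\rangle\ge0,\qquad 0<\rho<1.$$

The mean of the left side over $\vartheta$ is $\sum_k\sum_{j\le k}\rho^{k-j}\langle Z_{k-j}\xi_j,\xi_k\rangle$. Letting $\rho\to1$ proves (14).

For $1\le m\le N$, apply (14) with $\xi_k=u_k$ for $k<m$ and $\xi_m=u_m/2$. By (12),

$$0\le\|u_0\|^2-\sum_{k=1}^{m-1}\langle v_k+\varepsilon_k,u_k\rangle+\frac14\|u_m\|^2-\frac12\langle u_m+v_m+\varepsilon_m,u_m\rangle.$$

With (13), this yields

$$\frac14\|u_m\|^2\le\|u_0\|^2+\sum_{k=1}^m\|\varepsilon_k\|\|u_k\|.$$

Fix $k\le N$, and put $U=\max_{1\le m\le k}\|u_m\|$ and $S=\sum_{m=1}^k\|\varepsilon_m\|$. Then $U^2/4\le\|u_0\|^2+SU$, so $U\le2\|u_0\|+4S$. Since $S\le\bar q\sum_{j<k}(k-j)\|e_j\|$, we get (9).

Finally, $t_kr^k=Mu_k+e_k+v_k/\lambda_k$. For real $z\in W$ we have $Z_j=(h_j+q_jz)I+q_j(M-zI)$, so $\|Z_j\|\le\zeta$ by Lemma 3.1(iii). Estimating $v_k$ from (12) gives (10). $\square$

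**Theorem 3.1.** *Under Conditions 3.1 and 3.2, for every $x^0\in H$ and $k\ge1$, Algorithm 3.1 satisfies*

$$\|x^k-x^*\|\le\frac2{F_k(0)}\|x^0-x^*\|\le\frac{2\gamma^k}{1-\gamma^{k+1}}\|x^0-x^*\|.$$

*Proof.* Apply Lemma 3.2 with $p=x^*$ and $V=H$. All $e_j$ vanish, so (9) is the first inequality. The second follows from Lemma 3.1(i). $\square$

**Remark 3.2.** The theorem also holds for the inclusion $0\in Mx+b+A(x)$ with any maximal monotone $A$. In (8), replace $P_C$ by $(I+\lambda_{k+1}A)^{-1}$. Then $n^k/\lambda_k\in A(x^k)$ and $-f(x^*)\in A(x^*)$, so $\langle v_k,u_k\rangle\ge0$ by monotonicity. The rest of the proof is unchanged.

We turn to optimality. Consider deterministic methods that are given $W$, $C$ and $x^0$, evaluate $f$ at $k$ adaptively chosen points, and may perform any other operations, including any number of projections. Let $\mathcal E_k(W)$ be the infimum of the numbers $\epsilon$ for which some such method returns a point within $\epsilon\|x^0-x^*\|$ of $x^*$, for all $C$, all $x^0$ and all affine $f$ with $W(M)\subset W$. Let $\mathcal E^0_k(W)$ be the same quantity for linear systems, that is, for $C=H$ only.

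**Theorem 3.2.** *Let $H$ be infinite dimensional, $W$ admissible and $k\ge1$. Then*

$$\gamma^k\le\mathcal E^0_k(W)\le\mathcal E_k(W)\le\min\Big\{1,\frac2{F_k(0)}\Big\}\le(2+\gamma)\gamma^k.$$

*If $W=[\mu,L]$ and $T_k$ is the Chebyshev polynomial, then*

$$\mathcal E^0_k(W)=\mathcal E_k(W)=\frac2{F_k(0)}=T_k\Big(\frac{L+\mu}{L-\mu}\Big)^{-1}.$$

*Proof.* The third inequality follows from Theorem 3.1 and the option of returning $x^0$. The last one is trivial unless $(2+\gamma)\gamma^k<1$. In that case $1-\gamma^{k+1}>2/(2+\gamma)$, and it follows from Lemma 3.1(i).

For the lower bound we recall the standard argument (cf. Nemirovsky [18]). Let $\varphi^*$ minimize $\max_W|\varphi|$ over polynomials of degree at most $k$ with $\varphi(0)=1$, and let $E$ be the minimum. Then $E\ge\gamma^k$ by Lemma 2.1(iii).

By the characterization of best uniform approximation [20], there is a finitely supported probability measure $\nu$ on $\{z\in W:|\varphi^*(z)|=E\}$ for which $\varphi^*$ is orthogonal to $z,\dots,z^k$. Hence

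$$\int|\varphi|^2\,d\nu\ge E^2\quad\text{whenever }\deg\varphi\le k,\ \varphi(0)=1. \tag{15}$$

Averaging $\nu$ with its reflection preserves (15), so we may assume that $\nu$ is invariant under conjugation.

Let $Y$ be the real Hilbert space of all $\phi\in L^2(\nu)$ with $\phi(\bar z)=\overline{\phi(z)}$. Its dimension $m$ exceeds $k$, by (15). Orthonormalize its basis $z,\dots,z^m$ to obtain $\phi_1,\dots,\phi_m$, and let $Y_j$ be the span of the first $j$ vectors. The map $f_0(\phi)=z(\phi-1)$ sends $Y_{j-1}$ into $Y_j$, and $\operatorname{dist}(1,Y_k)\ge E$ by (15).

Fix $\beta\in W\cap\mathbb R$. For a linear isometry $J:Y\to H$, put

$$f(x)=Jf_0(J^*x)+\beta(x-JJ^*x),\qquad x^0=0.$$

The linear part of $f$ has numerical range in $W$, and the zero $x^*=J1$ has norm one.

Let $y^1,\dots,y^k$ be the queries of a method and $y^{k+1}$ its output. Once $y^j$ is announced, choose the unit vector $J\phi_j$ orthogonal to $y^1,\dots,y^j$ and to the earlier $J\phi_i$. At the end, choose the remaining $J\phi_i$ orthogonal to all $y^j$. Then $J^*y^j\in Y_{j-1}$, so each answer $f(y^j)$ depends only on vectors already chosen. The output satisfies

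$$\|y^{k+1}-x^*\|\ge\operatorname{dist}(1,Y_k)\ge E.$$

Thus $\mathcal E_k^0(W)\ge E\ge\gamma^k$.

For $W=[\mu,L]$, we have $F_k(z)=2T_k\big(\frac{L+\mu-2z}{L-\mu}\big)$. The extremal property of $T_k$ gives $E=2/F_k(0)$, so the bounds coincide. $\square$

### 3.3. A self-adaptive version

Since $f(x^j)-f(x^0)=M(x^j-x^0)$, a run of Algorithm 3.1 reveals $W_V(M)$ for $V=\operatorname{span}\{x^j-x^0\}$ without further evaluations. Estimates of this kind drive hybrid methods for linear systems [17]. Here we enlarge the estimate so that few restarts are needed and little speed is lost.

Write $\bar g(K)=\min\{g(K),1\}$. If $K$ is admissible or a single positive number, and $0<\delta\le2^{-8}$, let $K^\delta$ consist of all $z'$ for which some $z\in K$ satisfies

$$|\operatorname{Re}z'-\operatorname{Re}z|\le\delta\operatorname{Re}z,\qquad|\operatorname{Im}z'|\le(1+\delta)\operatorname{Im}z+\delta\operatorname{Re}z.$$

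These constraints are convex in $(z,z')$. Hence $K^\delta$ is admissible, and it contains $K$. Moving $z$ vertically within $K$ as close as possible to $z'$, we see that

$$\text{for each }z'\in K^\delta\text{ there is }z_0\in K\text{ with }|z'-z_0|\le3\delta|z_0|. \tag{16}$$

**Algorithm 3.2.**

**Initialization:** Choose $\eta\in(0,\frac12)$, $y^0\in C$ and a unit vector $v$. Set $y=y^0$ and $K=\{\langle f(y+v)-f(y),v\rangle\}$.

**Step 1.** Let $\delta$ be the largest number in $\{2^{-8},2^{-9},\dots\}$ with $\bar g(K^\delta)\ge(1-\eta)\bar g(K)$. Start Algorithm 3.1 with $W=K^\delta$ and $x^0=y$.

**Step 2.** Compute the next iterate $x^k$ and $f(x^k)$, and put $V=\operatorname{span}\{x^j-x^0:j\le k\}$.

- If $W_V(M)\subset K^\delta$, accept the step: set $y:=x^k$ and repeat Step 2.
- Otherwise reject it: set $K:=\operatorname{conv}(K\cup W_V(M))$ and go to Step 1.

**Lemma 3.3.** *If $K\subset\{\operatorname{Re}z\ge\mu,\ |z|\le\kappa\mu\}$ and $\ell=\log(2\kappa)$, then*

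$$\bar g(K)\ge\frac1{2\kappa^2},\qquad\bar g(K^\delta)\ge\big(1-64\,\ell\sqrt\delta\big)\,\bar g(K).$$

*Proof.* The set $K$ lies in the disc with centre $\kappa^2\mu$ and radius $\mu\sqrt{\kappa^4-\kappa^2}$. Therefore $\gamma(K)^2\le1-\kappa^{-2}$, which gives the first inequality.

Suppose that $K$ lies in a disc $|z-z_0|\le|z_0|/4$ with $z_0\in K$. By (16), $K^\delta$ lies in the concentric disc of radius $|z_0|/3$. Then $\bar g(K^\delta)=1$, and we are done.

Otherwise, for each $z_0\in K$ there is $z_1\in K$ with $|z_1-z_0|=|z_0|/4$. Take $z'\in K^\delta\setminus K$, choose $z_0$ by (16), and let $m$ be as in Lemma 2.2. For $z\in[-\infty,0]$ we have $|z-z_0|\ge|z_0|$. Consequently

$$|m(z)|\ge\frac45,\qquad|m(z')|\le\frac{12\delta}{1-12\delta}\le\frac{64}5\delta.$$

In the hyperbolic metric of $\widehat{\mathbb C}\setminus K$, Lemma 2.2 gives $\varrho(z,z')\ge R:=\log\frac1{4\sqrt\delta}$.

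Thus the open hyperbolic disc of radius $R$ about each point of $[-\infty,0]$ misses $K^\delta$. By the Schwarz lemma, along this ray the hyperbolic density of $\widehat{\mathbb C}\setminus K^\delta$ is at most $\coth(R/2)\le1+16\sqrt\delta$ times that of $\widehat{\mathbb C}\setminus K$.

The ray is $\psi([0,\gamma])$, so its hyperbolic length is $d=\log\frac{1+\gamma}{1-\gamma}$. The bound on $\gamma(K)$ gives $d(K)\le2\ell$. Hence

$$d(K^\delta)-d(K)\le32\,\ell\sqrt\delta.$$

Finally, $g=\log\coth(d/2)$ has derivative $-\sinh g$ with respect to $d$. Since $\sinh g\le2g$ for $g\le1$, the function $\log\bar g$ is $2$-Lipschitz in $d$. This proves the second inequality. $\square$

**Theorem 3.3.** *Assume Condition 3.1, and put $\bar g=\bar g\big(\overline{W(M)}\big)$. There is an absolute constant $c$ with the following property. For every $\epsilon\in(0,1)$, after*

$$N\ge\frac{\log(1/\epsilon)+c\,\eta^{-4}\log^7(2\kappa/\eta)}{(1-2\eta)\,\bar g}$$

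*executions of Step 2, each with one projection and one evaluation, Algorithm 3.2 has*

$$\mu\|y-x^*\|\le\operatorname{res}(y)\le\epsilon\operatorname{res}(y^0).$$

*Proof.* We always have $K\subset W(M)$. By Lemma 3.3, Step 1 gives

$$\delta\ge\delta_*:=\tfrac12\big(\eta/(64\ell)\big)^2,\qquad g(K^\delta)\ge(1-\eta)\bar g.$$

We first count the rejections. The map

$$\Pi(z)=\big(\log\operatorname{Re}z,\ \log(\operatorname{Re}z+|\operatorname{Im}z|)\big)$$

sends $W(M)$ into a square of side $\ell$. If $z\in K$ and $\|\Pi(z')-\Pi(z)\|_\infty\le\log(1+\delta/2)$, then $z'\in K^\delta$. So each rejection adds to $K$ a point whose image is farther than $\delta_*/3$ from the previous $\Pi(K)$. The number of rejections is therefore at most

$$m_*:=(1+3\ell/\delta_*)^2=O(\eta^{-4}\ell^6).$$

Now let $x^k$ be an accepted iterate of a run started at $x^0$. Let $p$ solve the variational inequality on $C\cap(x^0+V)$. Both assumptions of Lemma 3.2 hold, and all $e_j$ vanish. By (5), $\|x^0-p\|\le\operatorname{res}(x^0)/\mu$.

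For $W=K^\delta$ we have $\operatorname{diam}W\ge2\delta\mu$, so $\zeta\le5\kappa/\delta$. Also

$$\frac1\lambda\le\frac{(1+3\delta)^2L^2}{(1-\delta)\mu}\le2\kappa L.$$

Hence (9) and (10) give

$$t_k\operatorname{res}(x^k)\le42\,\kappa^3\delta^{-1}k\,\operatorname{res}(x^0).$$

By Lemma 3.1(i),

$$t_k\ge e^{(1-\eta)\bar gk}-1\ge\eta\bar gk\,e^{(1-2\eta)\bar gk}.$$

Using $\bar g\ge1/(2\kappa^2)$, we obtain

$$\operatorname{res}(x^k)\le\Gamma e^{-(1-2\eta)\bar gk}\operatorname{res}(x^0),\qquad\Gamma:=\frac{84\kappa^5}{\eta\delta_*}.$$

There are at most $m_*+1$ runs, each starting at the current $y$, and at least $N-m_*$ steps are accepted. Therefore

$$\operatorname{res}(y)\le(e\Gamma)^{m_*+1}e^{-(1-2\eta)\bar gN}\operatorname{res}(y^0).$$

Since $\log(e\Gamma)=O(\log(2\kappa/\eta))$, the residual estimate follows. The estimate of $\|y-x^*\|$ comes from (5). $\square$

### 3.4. Nonlinear mappings

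Theorem 3.1 cannot hold for all nonlinear mappings whose derivatives have numerical range in $W$. The lower bound of [9] excludes this already for $W=[\mu,L]$. The asymptotic rate does persist under the following assumption.

**Condition 3.3** The mapping $f$ is Fréchet differentiable at a solution $x^*$ of (1), and an admissible set $W\supset W(f'(x^*))$ is given.

**Theorem 3.4.** *Assume Condition 3.3.*

(i) *Every sequence generated by Algorithm 3.1 that converges in norm to $x^*$ satisfies*

$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le\gamma.$$

(ii) *If $x^0$ is close enough to $x^*$, then $x^k\to x^*$, and $\|r^k\|\le1/k$ for all $k\ge1$.*

(iii) *Let $f$ also be monotone, and let $y^i\in C$ satisfy $\operatorname{res}(y^i)\to0$. Run Algorithm 3.1 from $y^0$, and restart it from the next $y^i$ whenever $\|r^k\|>1/k$. Then there are finitely many restarts, and the last run converges in norm to $x^*$ at the rate in* (i).

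*Proof.* Use Lemma 3.2 with $p=x^*$ and $M=f'(x^*)$. For $\theta>1$, define $\omega_\theta>0$ by

$$4\bar q\,\omega_\theta\sum_{i\ge1}i\theta^{-i}=\tfrac12.$$

By differentiability, $\|e_j\|\le\omega_\theta\|u_j\|$ whenever $x^j$ lies in a certain ball $B_\theta$ about $x^*$.

(i) Choose $j_0$ such that $x^j\in B_\theta$ for $j\ge j_0$. Then choose $c_1$ such that

$$2\|u_0\|+4\bar qk\sum_{j<j_0}\|e_j\|\le\tfrac12c_1\theta^k\quad\text{for all }k\ge0.$$

Induction in (9) gives $\|u_k\|\le c_1\theta^k$. Since $t_k\ge(1-\gamma)\gamma^{-k}$ and $\theta>1$ is arbitrary, (i) follows.

(ii) Fix $\theta\in(1,1/\gamma)$, and let $4\|u_0\|/(1-\gamma)$ be smaller than the radius of $B_\theta$. Induction in (9) shows that $\|u_k\|\le4\theta^k\|u_0\|$ and $x^k\in B_\theta$ for all $k$. Thus $x^k\to x^*$. By (10),

$$\|r^k\|\le c_2\,k(\theta\gamma)^k\|u_0\|,$$

where $c_2$ does not depend on $k$ or $x^0$. For small $\|u_0\|$, this is at most $1/k$ for all $k\geq 1$.

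(iii) Put $\mu=\min_W\operatorname{Re}z$. For all small $\rho>0$ and all unit vectors $v$, we have $\langle f(x^*+\rho v)-f(x^*),v\rangle\ge\mu\rho/2$. By monotonicity and (5),

$$\operatorname{res}(x)\ge\mu\rho/2\quad\text{whenever }x\in C,\ \|x-x^*\|\ge\rho.$$

So every sequence in $C$ with vanishing residuals converges to $x^*$. In particular $y^i\to x^*$, and by (ii) some run is never stopped. Its residuals vanish, so it converges to $x^*$ and (i) applies. $\square$

**Remark 3.3.** Let $f$ be monotone and $L$-Lipschitz. Method (3) with $\alpha_k=0$ and $0<\tau<1/L$ supplies the sequence needed in (iii), because

$$\operatorname{res}(y^k)\le(L+1/\tau)\|x^k-y^k\|\to0$$

by [4]. Theorem 3.4 requires no regularity of $C$ and no strict complementarity.

## 4. Illustrations

We make the algorithm and its rate explicit in two cases.

**Example 4.1.** Let $W=[\mu,L]$ and $\sigma=(L+\mu)/(L-\mu)$. Then $\psi(s)=\frac{L+\mu}2-\frac{L-\mu}4(s+1/s)$, and Algorithm 3.1 becomes

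$$x^{k+1}=P_C\Big(x^k+\alpha_k\big(x^k-x^{k-1}+n^{k-1}\big)-\frac{2(1+\alpha_k)}{L+\mu}f(x^k)\Big),$$

where $\alpha_0=0$ and $\alpha_k=T_{k-1}(\sigma)/T_{k+1}(\sigma)$ for $k\ge1$. This is the projected Chebyshev iteration with the single additional term $\alpha_kn^{k-1}$. By Theorem 3.2, it is minimax optimal at every step for strongly convex quadratic minimization over closed convex sets in infinite dimensions.

The additional term is needed. Take $H=\mathbb R$, $C=[0,\infty)$, $f(x)=\mu x$ and $x^0=-1$. Then $x^1=0$, $n^1=-1/\sigma$, and $x^k=1/T_k(\sigma)$ for $k\ge2$, so Theorem 3.1 holds with equality. Without the term, one gets $x^k=(k-1)/T_k(\sigma)$.

**Example 4.2.** In the test problem of [8, 12], $M$ is the sum of a symmetric matrix and a skew-symmetric one. Suppose that the first has spectrum in $[\mu,\Lambda]$, with $0<\mu<\Lambda$, and that the second has norm at most $\beta>0$. We may take the rectangle $W=[\mu,\Lambda]+i[-\beta,\beta]$.

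By the Schwarz–Christoffel formula,

$$D(s)=a\sqrt{1-2s^2\cos2\vartheta+s^4}$$

for some $\vartheta\in(0,\pi/2)$. The number $a$ is the logarithmic capacity of $W$, so $a\le\Lambda+\beta$. Integrating $|\psi'|$ along the real axis and along the unit circle gives

$$\mu=2a\int_0^g\sqrt{\sinh^2u+\sin^2\vartheta}\,du,\qquad\beta=2a\int_0^\vartheta\sqrt{\sin^2\vartheta-\sin^2u}\,du\ge\frac\pi2a\sin^2\vartheta.$$

If $g\le1$, it follows that $\mu\le3ag^2+2g\sqrt{a\beta}$. Hence

$$\frac1g\le\sqrt{\frac{3(\Lambda+\beta)}\mu}+\frac{2\sqrt{(\Lambda+\beta)\beta}}\mu.$$

Over every closed convex set, the relative error $\epsilon\in(0,1)$ is reached after $\lceil g^{-1}\log(3/\epsilon)\rceil$ iterations. For the extragradient method, the usual bound has a factor of order $(\Lambda+\beta)/\mu$ in place of $1/g$.

## References

[1] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien and G. Gidel, *Accelerating smooth games by manipulating spectral shapes*, AISTATS, 2020; arXiv:2001.00602.

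[2] B. Beckermann, *Image numérique, GMRES et polynômes de Faber*, C. R. Math. Acad. Sci. Paris, **340**(2005), 855–860.

[3] J. Bok and J.M. Altschuler, *Optimized methods for composite optimization: a reduction perspective*, preprint, 2025.

[4] Y. Censor, A. Gibali and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl., **148**(2011), 318–335.

[5] L. Chen and J. Wei, *Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations*, arXiv:2303.09009, 2023.

[6] Y. Chen, G. Lan and Y. Ouyang, *Accelerated schemes for a class of variational inequalities*, Math. Program., **165**(2017), 113–149.

[7] B. Delyon and F. Delyon, *Generalization of von Neumann's spectral sets and integral representation of operators*, Bull. Soc. Math. France, **127**(1999), 25–41.

[8] Q.L. Dong, X.H. Li and T.C. Yin, *A self-adaptive subgradient extragradient algorithm with inertial effects for variational inequalities*.

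[9] Y. Drori and A. Taylor, *On the oracle complexity of smooth strongly convex minimization*, J. Complexity, **68**(2022), Art. No. 101590.

[10] M. Eiermann, *On semiiterative methods generated by Faber polynomials*, Numer. Math., **56**(1989), 139–156.

[11] M. Eiermann, *Fields of values and iterative methods*, Linear Algebra Appl., **180**(1993), 167–197.

[12] P.T. Harker and J.S. Pang, *A damped-Newton method for the linear complementarity problem*, in Computational Solution of Nonlinear Systems of Equations, Lectures in Appl. Math. 26, AMS, Providence, 1990, 265–284.

[13] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekon. Mat. Metody, **12**(1976), 747–756.

[14] T. Kövari and Ch. Pommerenke, *On Faber polynomials and Faber expansions*, Math. Z., **99**(1967), 193–206.

[15] J. Lee, E.K. Ryu and C. Yun, *Nesterov acceleration with operator decomposition*, arXiv:2604.11105, 2026.

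[16] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., **26**(2016), 57–95.

[17] T.A. Manteuffel and G. Starke, *On hybrid iterative methods for nonsymmetric systems of linear equations*, Numer. Math., **73**(1996), 489–506.

[18] A.S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, **8**(1992), 153–175.

[19] Ch. Pommerenke, Univalent Functions, Vandenhoeck & Ruprecht, Göttingen, 1975.

[20] T.J. Rivlin and H.S. Shapiro, *A unified approach to certain problems of approximation and minimization*, J. Soc. Indust. Appl. Math., **9**(1961), 670–699.

[21] A.B. Taylor, J.M. Hendrickx and F. Glineur, *Exact worst-case performance of first-order methods for composite convex optimization*, SIAM J. Optim., **27**(2017), 1283–1313.

[22] D.V. Thong and D.V. Hieu, *Modified subgradient extragradient method for variational inequality problems*, Numer. Algor., **79**(2018), 597–610.
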